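\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,natbib,enumitem,times}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Sd}{\mathbb{S}_d}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Past}{\mathcal{G}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Tr}{\operatorname{Tr}_w}
\newcommand{\cyc}{\operatorname{cyc}}
\newcommand{\fix}{\operatorname{fix}}
\newcommand{\mmd}{\operatorname{MMD}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{\bf On competing with every right-invariant kernel for rankings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A kernel for rankings should not depend on how the items are
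labeled. For $d$ items this requirement leaves a family of dimension at least
$d!/2$, and the choice within it matters: the Mallows kernel is universal, yet
at every bandwidth it needs norm $d^{\Omega(\sqrt d)}$ to approximate a function
of the top-ranked item. We show that the choice can be avoided. For every
$\gamma>0$ we give a polynomial-time estimator whose excess risk from $n$
observations is $O\big((1+\|f\|_k)(nd)^\gamma/\sqrt n\big)$, simultaneously over
all normalized right-invariant kernels $k$ and all functions $f$. Up to the
factor $(nd)^\gamma$, this is the standard guarantee of an analyst who is told
the best kernel. We also give a polynomial-time two-sample test that detects a
maximum mean discrepancy of order $(nd)^\gamma/\sqrt n$ under any such kernel.
The only distributional assumption is that two independent rankings do not agree
much more than they would by chance. It holds for arbitrary mixtures of
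Plackett--Luce or Thurstone models with bounded parameters, and for arbitrary
ratings on a fixed scale with ties broken at random. Some assumption is
necessary. The results extend to top-$K$ and random-$K$ partial rankings.
\end{abstract}

\section{Introduction}

Suppose that each respondent in a survey ranks $d$ items. We would like to
predict an attribute of a respondent from the ranking, or to decide whether two
groups rank the items differently. Kernel methods address both tasks once a
kernel on the symmetric group has been chosen. The labels of the items are
arbitrary, so one asks that the kernel be \emph{right-invariant}, that is,
unchanged by relabeling.

\citet{mania} compared the expressive power of several such kernels. They showed
that the Kendall kernel has only two nonzero Fourier matrices, that the Mallows
kernel is universal, and that polynomial kernels interpolate between the two.
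Universality says that every function has finite norm. Risk bounds, however,
depend on how large that norm is.

As a running example, split the items into two equal halves and let the response
record which half contains the respondent's first choice. This function has norm
$\sqrt d$ for the kernel that checks whether two first choices coincide. We show
below that approximating it requires norm $d^{\Omega(\sqrt d)}$ for the Kendall,
polynomial and Mallows kernels, however they are tuned. The first-choice kernel
is in turn useless for most other responses. This raises the question that we
answer here: can a single efficient procedure do about as well as the best
right-invariant kernel, whichever that is?

\subsection{Learning kernels on the symmetric group}

Many right-invariant kernels have been proposed
\citep{kondor,jv15,jv18,powersum}. \citet{suquan} learn a weight for each rank
from the data, and \citet{jv18} learn weights for pairs and longer tuples of
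ranks. Both papers recast the task as low-rank regression on a permutation
representation and treat it by alternating minimization or a singular value
decomposition. For tuples of length $j$ the representation has dimension $d^j$.

General results on kernel learning do not reach the full family. Convex methods
combine an explicit list of kernels \citep{lanckriet,cortes}, and the bounds of
\citet{srebro} grow with the dimension of the family. In testing,
\citet{sriperumbudur} maximize the discrepancy over a family of kernels, and
\citet{schrab} aggregate tests over a finite list.

The closest result is due to \citet{kothari}. They compete in polynomial time,
under any covariate distribution, with all kernels on $\{0,1\}^d$ that depend
only on norms and inner products, at a cost polynomial in $d$ in sample size.
On each layer of the cube their kernels commute and form a polytope with at most
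$d+1$ vertices. Right-invariant kernels on rankings do not commute, and they
have a continuum of extreme points in each irreducible representation of
dimension above one. To our knowledge, no polynomial-time guarantee against all
of them has been given.

\subsection{Contributions}

Section~\ref{sec:overview} sets up the two problems. In
Section~\ref{sec:diffuse} we introduce our condition on the covariates, and
Proposition~\ref{prop:diffuse} verifies it for standard models.
Section~\ref{sec:fourier} contains the structural result,
Theorem~\ref{thm:fourier}. It exhibits a function of the cycle type, computable
in linear time, that has a polynomially bounded second moment and gives at least
inverse-polynomial weight to every frequency that can carry a signal.

Our main results are in Section~\ref{sec:main}. Theorem~\ref{thm:regression} is
the oracle inequality over all right-invariant kernels, and
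Theorem~\ref{thm:test} is its counterpart for testing. Both procedures evaluate
the function of Theorem~\ref{thm:fourier} on alternating products
$\sigma_1\sigma_2^{-1}\sigma_3\cdots\sigma_q^{-1}$ of observed rankings. Both
also apply to the two kinds of partial rankings that \citet{mania} single out
for future study. In Section~\ref{sec:lower} we show that neither the Mallows
kernel nor any list of polynomially many kernels can replace the full family,
and that an assumption on the covariates is needed.

Several ingredients are borrowed. Our cycle function is a multiple of a
character of \citet{thoma}, and related functions are the power sum kernels of
\citet{powersum}. The permanent estimate in Proposition~\ref{prop:diffuse}
adapts an argument of \citet{han}. Estimating Schatten norms by cycles of
distinct observations is an idea used by \citet{kong}. The estimator is related
to $p$-norm online algorithms \citep{gentile}, and we analyze it through the
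duality between reward and regret \citep{mcmahan}.

\section{An overview of the problem}
\label{sec:overview}

\paragraph{Rankings and kernels.} Let $d\ge2$. A ranking is a permutation
$\sigma\in\Sd$, where $\sigma(i)$ is the rank of item $i$. Let $\Kcal$ be the
set of real positive semidefinite kernels on $\Sd$ with $k(\sigma,\sigma)\le1$
and $k(\sigma\tau,\pi\tau)=k(\sigma,\pi)$ for all $\sigma,\pi,\tau$. We write
$\|f\|_k$ for the norm in the reproducing kernel Hilbert space of $k$, which is
infinite outside that space, and we set
\[
\|f\|_*:=\inf_{k\in\Kcal}\|f\|_k .
\]

\paragraph{Regression and classification.} We observe i.i.d.\ pairs
$(\sigma_t,Y_t)$ for $t\le n$. The loss $\ell(z,y)\ge0$ is convex and
$1$-Lipschitz in $z$, with $\ell(0,y)\le1$. The hinge and logistic losses are
examples, as is the absolute loss when $|y|\le1$. The risk is
$\Risk(f):=\EE\,\ell(f(\sigma),Y)$. For a known kernel $k\in\Kcal$, the standard
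bound on the excess risk over $f$ has order $(1+\|f\|_k)/\sqrt n$. We want this
bound with $\|f\|_*$ in place of $\|f\|_k$.

\paragraph{Two-sample testing.} The maximum mean discrepancy is
$\mmd_k(P,Q):=\sup_{\|f\|_k\le1}(\EE_Pf-\EE_Qf)$. The test of \citet{gretton}
has power once $\mmd_k$ exceeds a multiple of $n^{-1/2}$. We want this guarantee
for $\mmd_*:=\sup_{k\in\Kcal}\mmd_k$.

\paragraph{Fourier transform.} For a partition $\lambda\vdash d$, let
$\rho_\lambda$ be the irreducible representation in real orthogonal form, with
character $\chi_\lambda$ and dimension $d_\lambda$. Put
$\rho:=\bigoplus_\lambda\rho_\lambda$. The Fourier transform of a signed measure
$\phi$ on $\Sd$ is the block-diagonal matrix
$\widehat\phi:=\sum_\sigma\phi(\sigma)\rho(\sigma)$, with blocks
$\widehat\phi_\lambda$. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator
and Frobenius norms, and we often use the identity
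\begin{equation}
\label{eq:parseval}
\sum_{\sigma,\pi}\phi(\sigma)\phi(\pi)\chi_\lambda(\sigma\pi^{-1})
=\|\widehat\phi_\lambda\|_F^2 .
\end{equation}
The next statement is the classical duality for the Fourier algebra
\citep{eymard}, phrased in terms of kernels.

\begin{proposition}
\label{prop:dual}
For every signed measure $\phi$ we have
$\sup_{\|f\|_*\le1}\sum_\sigma\phi(\sigma)f(\sigma)=\|\widehat\phi\|$. In
particular, $\mmd_*(P,Q)=\|\widehat P-\widehat Q\|$.
\end{proposition}

Choosing the best kernel thus amounts to finding a top singular vector of a
matrix with at least $\sqrt{d!}$ rows.

\section{Diffuse distributions of rankings}
\label{sec:diffuse}

Let $\fix(\sigma)$ be the number of fixed points of $\sigma$, and let
$\cyc(\sigma)$ be its number of cycles, fixed points included. For $L\ge1$, we
call a distribution $\mu$ on $\Sd$ \emph{$L$-diffuse} if independent
$\sigma,\pi\sim\mu$ satisfy
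\begin{equation}
\label{eq:diffuse}
\EE\Big[\theta^{\cyc(\sigma\pi^{-1})}\,t^{\fix(\sigma\pi^{-1})}\Big]
\le(de^t)^{L\theta}
\qquad\text{for all integers $\theta\ge1$ and reals $t\ge1$.}
\end{equation}
Here $\fix(\sigma\pi^{-1})$ counts the items to which two respondents give the
same rank, and $d-\cyc(\sigma\pi^{-1})$ is their Cayley distance. For uniform
rankings the two counts have Poisson-type tails, with means $1$ and about
$\log d$. Condition~\eqref{eq:diffuse} allows the tails that go with means $L$
times larger.

\begin{proposition}
\label{prop:diffuse}
The following statements hold.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $\mu$ be the law of the ranking of independent real scores with
densities $p_1,\dots,p_d$, and let $\bar p$ be their average. If
$\frac1d\sum_i\int p_i^2/\bar p\le L$, and in particular if
$\int\max_ip_i\le L$, then $\mu$ is $L$-diffuse.
\item If $\mu(\sigma\tau)\le L\mu(\sigma)$ for every $\sigma$ and every
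transposition $\tau$, then $\mu$ is $L$-diffuse.
\item Any mixture of $L$-diffuse distributions is $L$-diffuse. If $\mu$ is
$L$-diffuse, then so is the law of $\tau\sigma$, where $\sigma\sim\mu$ and $\tau$
is any independent random permutation. Moreover, every distribution
$\mu'\le d^a\mu$ is $(L+2a)$-diffuse.
\end{enumerate}
\end{proposition}

In each of the following examples, $L$ does not depend on $d$.

\paragraph{Random utility models.} Each respondent has a taste vector in
$[0,A]^d$, drawn from an arbitrary distribution. The respondent ranks the items
after adding i.i.d.\ noise with a bounded unimodal density $\varphi$. Then
$L=1+A\max\varphi$. Gumbel noise gives mixtures of Plackett--Luce models and
Gaussian noise gives mixtures of Thurstone models, with any number of
components.

\paragraph{Ratings.} Each respondent rates all items on an $L$-point scale, and
ties are broken at random. This amounts to adding uniform noise on $[0,1]$ to
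the ratings. The ranking is therefore $L$-diffuse for every joint distribution
of the ratings.

\paragraph{Mallows models.} A transposition changes the number $n_d$ of
discordant pairs by at most $2d$. Hence any mixture of laws proportional to
$\exp(-\nu\,n_d(\cdot,\sigma_0))$ with $0\le\nu\le\beta/d$ is
$e^{2\beta}$-diffuse.

\paragraph{Perturbed rankings.} Start from any random ranking $\sigma$, add
independent uniform noise of width $s$ to each $\sigma(i)/d$, and rank again.
The result is $(1+1/s)$-diffuse.

\section{Fourier analysis of a cycle statistic}
\label{sec:fourier}

Fix $L\ge1$ and set
\[
m:=\lceil6L\rceil,\qquad G:=(ed)^{8m^2L},\qquad
x_i:=\min\{1,(m/i)^2\}\quad\text{for }1\le i\le d .
\]
We work with the class function
\begin{equation}
\label{eq:chi}
\chi(\sigma):=\prod_{\text{cycles $C$ of $\sigma$}}c_{|C|},
\qquad\text{where}\quad
c_j:=\begin{cases}2\sum_{i=1}^dx_i^j&\text{if $j$ is odd,}\\
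0&\text{if $j$ is even.}\end{cases}
\end{equation}
After the $c_j$ have been tabulated, in $O(d^2)$ operations, an evaluation of
$\chi$ takes $O(d)$ operations. Write $\chi=\sum_\lambda w_\lambda\chi_\lambda$.
The largest signal that a bounded response can place at frequency $\lambda$ is
\[
a_\lambda:=\sup_{|h|\le1}\big\|(\widehat{h\mu})_\lambda\big\|
=\sup_{\|u\|_2=\|v\|_2=1}\EE_{\sigma\sim\mu}\big|v^\top\rho_\lambda(\sigma)u\big| ,
\]
where $h$ ranges over functions from $\Sd$ to $[-1,1]$.

\begin{theorem}
\label{thm:fourier}
All the weights $w_\lambda$ are positive. If $\mu$ is $L$-diffuse, then:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $\EE\,\chi(\sigma\pi^{-1})^2\le G^2$ for independent $\sigma,\pi\sim\mu$;
\item $w_\lambda\ge a_\lambda^4/G$ for every $\lambda\vdash d$.
\end{enumerate}
\end{theorem}

Part (b) has to cover exponentially large representations. For instance, if
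$\mu$ is uniform on $\mathbb S_{d/2}\times\mathbb S_{d/2}$, then it is
$2$-diffuse and $a_\lambda=1$ at $\lambda=(d/2,d/2)$. Note also that $\chi$ is
exponentially large at the identity. Our procedures therefore never use an
observation twice in one product.

The theorem loses polynomial factors, which we reduce by using longer products.
For a block-diagonal matrix $X$, define the weighted trace and norms
\[
\Tr X:=\sum_\lambda w_\lambda\tr X_\lambda,\qquad
|X|_j:=\big(\Tr\,(X^\top X)^{j/2}\big)^{1/j}.
\]
Fix an even integer $q\ge4$. For signed measures $\phi_1,\dots,\phi_q$, let
\begin{equation}
\label{eq:gamma}
\begin{split}
\Gamma(\phi_1,\dots,\phi_q)
&:=\sum_{\pi_1,\dots,\pi_q}\phi_1(\pi_1)\cdots\phi_q(\pi_q)\,
\chi(\pi_1\pi_2^{-1}\pi_3\cdots\pi_q^{-1})\\
&=\Tr\big(\widehat\phi_1\widehat\phi_2^\top\widehat\phi_3\cdots\widehat\phi_q^\top\big).
\end{split}
\end{equation}
We compute with the first expression and analyze the second.

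\begin{corollary}
\label{cor:norms}
Let $\mu$ be $L$-diffuse, let $|h|\le1$ and $n\ge1$, and put
$\Lambda:=(n^2G)^{1/q}$. Then, with $\pi_1,\dots,\pi_q$ i.i.d.\ from $\mu$,
\[
\|\widehat{h\mu}\|\le n^{-1/2}+\Lambda\,|\widehat{h\mu}|_q,\qquad
|\widehat{h\mu}|_2^2\le G,\qquad
\EE\,\chi(\pi_1\pi_2^{-1}\cdots\pi_q^{-1})^2\le G^2 .
\]
\end{corollary}

\section{Regression and testing with all kernels at once}
\label{sec:main}

\subsection{Regression and classification}

Define the constants
\[
p:=30q\log(qnG),\qquad R:=100q^3\sqrt{pn},\qquad r:=(4nG)^{1/q}R,\qquad
\eta:=2r^{1-q}.
\]
The estimator keeps $q$ signed measures $\phi_1,\dots,\phi_q$, all initially
zero. Write $\delta_\sigma$ for the unit mass at $\sigma$. For $t=1,\dots,n$ it
takes the following steps.
\begin{enumerate}[leftmargin=*]
\item Form the predictor
$g_t(\sigma):=\eta\sum_{b=1}^q
\Gamma(\phi_1,\dots,\phi_{b-1},\delta_\sigma,\phi_{b+1},\dots,\phi_q)$.
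\item Let $-\xi_t\in[-1,1]$ be a subgradient of $\ell(\cdot,Y_t)$ at
$g_t(\sigma_t)$.
\item Draw $b_t$ uniformly from $\{1,\dots,q\}$, independently of everything
else, and add $q\xi_t\delta_{\sigma_t}$ to $\phi_{b_t}$.
\end{enumerate}
The output is $\bar g:=\frac1n\sum_tg_t$. Training, and evaluating $\bar g$ at a
point, each take $O(q^2n^qd+d^2)$ arithmetic operations.

\begin{theorem}
\label{thm:regression}
Suppose that the covariate has an $L$-diffuse distribution, and let the
conditional law of the response be arbitrary. There is an absolute constant $C$
such that, for every even $q\ge4$,
\[
\EE\,\Risk(\bar g)\le\inf_{k\in\Kcal}\inf_f\bigg\{\Risk(f)
+C\,q^4\Lambda^3\,\big(1+\|f\|_k\big)\sqrt{\frac{\log(nG)}{n}}\bigg\}.
\]
In particular, for $\gamma\in(0,1)$ and a suitable $q=O(L^3/\gamma)$, the
estimator runs in polynomial time and satisfies
\[
\EE\,\Risk(\bar g)\le\inf_f\bigg\{\Risk(f)
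+C_{L,\gamma}\,\big(1+\|f\|_*\big)\frac{(nd)^\gamma}{\sqrt n}\bigg\}.
\]
\end{theorem}

The infimum covers every bandwidth of the Mallows kernel, every degree of the
polynomial kernels, and every order and choice of weights in \citet{jv18}. It
also covers kernels that cannot be evaluated efficiently. The estimator is told
neither the kernel nor the norm of $f$. In the running example it reaches any
fixed accuracy with $d^{1+O(\gamma)}$ observations. Taking $q$ of order
$\log(nG)$ replaces $(nd)^\gamma$ by a power of $\log(nd)$, in quasi-polynomial
time.

\subsection{Two-sample testing}

Let $\alpha_1,\dots,\alpha_n\sim P$ and $\beta_1,\dots,\beta_n\sim Q$ be
independent, with $n\ge q$. Take disjoint index sets $I_1,\dots,I_q$ of size
$n_0:=\lfloor n/q\rfloor$ and compute
\[
T:=\Gamma(\phi_1,\dots,\phi_q),\qquad\text{where}\quad
\phi_b:=\frac1{2n_0}\sum_{i\in I_b}(\delta_{\alpha_i}-\delta_{\beta_i}).
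\]
Given $\epsilon\in(0,1)$, recompute the statistic $\lceil1/\epsilon\rceil$
times, each time exchanging every $\alpha_i$ with $\beta_i$ independently with
probability $1/2$. Reject if $T$ is strictly larger than all the recomputed
values.

\begin{theorem}
\label{thm:test}
Whenever $P=Q$, the test rejects with probability at most $\epsilon$. If
$(P+Q)/2$ is $L$-diffuse and
\[
\sup_{k\in\Kcal}\mmd_k(P,Q)\ge\frac{60\,q^{3/2}\Lambda^2}{\epsilon\sqrt n},
\]
then it rejects with probability at least $1-\epsilon$.
\end{theorem}

With $q=O(L^3/\gamma)$, the test runs in polynomial time and the required
separation has order $(nd)^\gamma/\sqrt n$. No test can detect all separations
of order $o(n^{-1/2})$. Indeed, the densities
$1\pm z\operatorname{sgn}(\sigma)$ with respect to the uniform law have
$\mmd_*=2z$, and testing them is testing the bias of a coin.

\subsection{Partial rankings}

Fix $K\le d$. Suppose that we see only the top $K$ items of $\sigma$, or only
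the relative order of $K$ items chosen uniformly at random. Complete the
observation by listing the observed items first and the others in random order.
In both cases the completed ranking is $\tau\sigma$, with $\tau$ independent of
$(\sigma,Y)$. By Proposition~\ref{prop:diffuse}(c) it is $L$-diffuse whenever
$\sigma$ is. A relabeling-invariant kernel on partial rankings, applied to the
first $K$ positions, is a right-invariant kernel on $\Sd$ with the same norms.
Run on the completed rankings, our procedures therefore satisfy
Theorems~\ref{thm:regression} and~\ref{thm:test} against every normalized
relabeling-invariant kernel on partial rankings.

\section{The limits of fixed kernels}
\label{sec:lower}

Let $k_\tau:=1-2n_d/\binom d2$ be the Kendall kernel. Once normalized, the
polynomial and Mallows kernels all have the form
\begin{equation}
\label{eq:series}
k=\sum_{j\ge0}t_jk_\tau^j,\qquad t_j\ge0,\quad\sum_jt_j\le1 .
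\end{equation}

\begin{proposition}
\label{prop:lower}
In (a) and (b), let $\sigma$ be uniform on $\Sd$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $d$ be even and large. Let $f(\sigma)=1$ if $\sigma^{-1}(1)\le d/2$,
and $f(\sigma)=-1$ otherwise. Then $\|f\|_*\le\sqrt d$. For every kernel of the
form~\eqref{eq:series}, any $g$ with $\EE|f-g|\le1/4$ has
$\|g\|_k\ge d^{c\sqrt d}$, where $c>0$ is absolute.
\item Given any $M$ kernels on $\Sd$ bounded by one, there is an $f$ with
$\EE f^2=1$ and $\|f\|_*\le\sqrt d$ that has the following property. For every
convex combination $k$ of these kernels, any $g$ with $\EE(f-g)^2\le1/4$ has
$\|g\|_k\ge(d-1)/(7+7\log M)$.
\item There is a covariate distribution under which, for every estimator
$\bar g$ based on $n<\lfloor d/2\rfloor$ observations, some noiseless response
$Y=f(\sigma)\in\{-1,1\}$ with $\|f\|_*\le1$ gives
$\EE|\bar g(\sigma)-Y|\ge1/2$.
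\end{enumerate}
\end{proposition}

Part (a) is an analog for rankings of the lower bound for conjunctions in
\citet{kothari}. Part (b) shows that any list of polynomially many kernels can
be forced to nearly square the norm. Part (c) shows that
Theorem~\ref{thm:regression} fails for general covariates. With noisy labels,
its construction is the problem of learning parities with noise, for which no
polynomial-time algorithm is known.

\section{Conclusions}

For diffuse covariates, one estimator and one test match the standard guarantees
of every right-invariant kernel, in polynomial time and up to an arbitrarily
small power of $nd$. The function $\chi$ on which they rest is bi-invariant, so
it has no notion of which ranks are close. Whatever structure on the ranks is
useful is learned from the data.

These results are theoretical. The exponent in the running time is large, and we
report no experiments. We do not know whether a polylogarithmic overhead can be
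attained in polynomial time. It would also be useful to match the faster rates
that a single kernel can achieve under strongly convex losses, and to treat
covariates that concentrate tightly around a few central rankings, which are not
diffuse.

\appendix

\section*{Outline}

Appendix~\ref{app:main} proves the results of
Sections~\ref{sec:diffuse}--\ref{sec:main}. Appendix~\ref{app:background} states
the standard facts (F1)--(F6) used there. Appendix~\ref{app:misc} proves
Propositions~\ref{prop:dual} and~\ref{prop:lower}.

\section{Proofs of main results}
\label{app:main}

\subsection{Proof of Proposition~\ref{prop:diffuse}}

Fix $\theta$ and $t$, and put $s:=\theta(t-1)$ and
$\Psi:=\theta^{\cyc}t^{\fix}$. The right side of~\eqref{eq:diffuse} equals
$(ed)^{L\theta}e^{Ls}$. Expanding $t=1+(t-1)$ at each fixed point gives
\begin{equation}
\label{eq:psi}
\Psi(\tau)=\sum_{J}s^{|J|}\,\theta^{\cyc(\tau|_{J^c})},
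\end{equation}
where $J$ ranges over the sets of fixed points of $\tau$. By (F1) and (F2), the
coefficients $\psi_\lambda$ in $\Psi=\sum_\lambda\psi_\lambda\chi_\lambda$ are
Schur coefficients of $e^{s\mathsf p_1}\mathsf H(1)^\theta$. They are
nonnegative by (F3). By~\eqref{eq:parseval},
\begin{equation}
\label{eq:psiform}
\EE\,\Psi(\sigma\pi^{-1})=\sum_\lambda\psi_\lambda\|\widehat\mu_\lambda\|_F^2 .
\end{equation}

\paragraph{Part (c).} The right side of~\eqref{eq:psiform} is convex in $\mu$.
Replacing $\sigma$ by $\tau\sigma$ multiplies each $\widehat\mu_\lambda$ by a
contraction. Since $\Psi\ge0$, replacing $\mu$ by $\mu'\le d^a\mu$ multiplies
the left side by at most $d^{2a}$.

\paragraph{Part (a).} Define $A_{ij}:=\frac1d\int p_ip_j/\bar p$. This matrix is
positive semidefinite and doubly stochastic, so its eigenvalues lie in $[0,1]$.
Hence $\tr A^j\le\tr A\le L$ for all $j\ge1$.

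Let $X_1,\dots,X_d$ be i.i.d.\ with density $\bar p$, and let $\sigma_X$ be
their ranking. The ranking of $(X_{\pi(i)})_i$ is $\sigma_X\pi$. Changing
measure and averaging over $\pi$, we find that
\[
\widehat\mu_\lambda=\EE\big[\rho_\lambda(\sigma_X)F_\lambda\big],
\qquad\text{where}\quad
F_\lambda:=\frac1{d!}\sum_\pi\rho_\lambda(\pi)
\prod_i\frac{p_i}{\bar p}(X_{\pi(i)}).
\]
Jensen's inequality and the independence of the $X_i$ give
\[
\|\widehat\mu_\lambda\|_F^2\le\EE\|F_\lambda\|_F^2
=\frac{d^d}{d!}\sum_\tau\chi_\lambda(\tau)\prod_iA_{i\tau(i)} .
\]
Let $Z_1,\dots,Z_d\in\mathbb C^\theta$ be the Gaussian vectors of (F4), and let
$V:=\sum_i\|Z_i\|_2^2$. We use~\eqref{eq:psiform}, then~\eqref{eq:psi} with
(F4), and then the inequality of arithmetic and geometric means:
\[
\EE\,\Psi(\sigma\pi^{-1})
\le\frac{d^d}{d!}\sum_\tau\Psi(\tau)\prod_iA_{i\tau(i)}
=\frac{d^d}{d!}\,\EE\prod_i\big(\|Z_i\|_2^2+sA_{ii}\big)
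\le\frac{\EE(V+Ls)^d}{d!}.
\]
The power series
$\EE e^{zV}=\det(I-zA)^{-\theta}=\exp(\theta\sum_jz^j\tr A^j/j)$ is dominated
coefficient by coefficient by $(1-z)^{-L\theta}$. For $j\le d$ this yields
\[
\frac{\EE V^j}{j!}\le\prod_{i=1}^j\Big(1+\frac{L\theta}{i}\Big)\le(ed)^{L\theta}.
\]
The binomial theorem now gives $\EE(V+Ls)^d/d!\le(ed)^{L\theta}e^{Ls}$, as
required. The second sufficient condition implies the first because
$\frac1d\sum_ip_i^2\le\bar p\max_ip_i$.

\paragraph{Part (b).} Condition on $\pi$. The law of $\sigma\pi^{-1}$ also
changes by a factor of at most $L$ when two values are exchanged. Reveal its
values one at a time. When $i$ values remain, each has conditional probability
at most $L/i$ of being the next one. So a given set $J$ of size $j$ is fixed
pointwise with probability at most $L^j(d-j)!/d!$. Given this event, reveal the
other values by following cycles. At each step exactly one value closes a cycle,
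so the conditional mean of $\theta^{\cyc}$ on $J^c$ is at most
$\prod_{i\le d}(1+L\theta/i)\le(ed)^{L\theta}$. Summing over $J$
in~\eqref{eq:psi} gives the bound $(ed)^{L\theta}e^{Ls}$. \qed

\subsection{Proof of Theorem~\ref{thm:fourier}}

By (F1) and (F2), the weight $w_\lambda$ is the coefficient of
$\mathsf s_\lambda$ in $\prod_i\mathsf H(x_i)\mathsf E(x_i)$. Build the diagram
of $\lambda$ by adding its first row, the rest of its first column, the rest of
its second row, and so on. These are alternately horizontal and vertical strips.
By Pieri's rules,
\begin{equation}
\label{eq:W}
w_\lambda\ge W:=\prod_{(a,b)\in\lambda}x_{\min(a,b)}>0 ,
\end{equation}
where $(a,b)$ denotes the box in row $a$ and column $b$.

\paragraph{Part (a).} Since $\sum_ix_i\le2m$, we have $0\le\chi\le(4m)^{\cyc}$.
Apply~\eqref{eq:diffuse} with $\theta=16m^2$ and $t=1$.

\paragraph{Part (b).} If $(m+1,m+1)\notin\lambda$, then
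$w_\lambda\ge W=1\ge a_\lambda$ and we are done. Otherwise, let $\lambda'$ be
the transpose of $\lambda$ and trim the diagram to
\[
\kappa:=\{(a,b)\in\lambda:\ a\le\lambda'_{m+1},\ b\le\lambda_{m+1}\},
\qquad j:=|\kappa| .
\]
Every removed box lies in one of the first $m$ rows or the first $m$ columns.
Therefore $\lambda$ is obtained from $\kappa$ by adding $m$ horizontal and $m$
vertical strips, some possibly empty. Also, the product in~\eqref{eq:W} is
unchanged when it is restricted to $\kappa$.

We first show that $\kappa$ has large dimension. Its first $m+1$ rows have equal
length, and so do its first $m+1$ columns. Hence all its hook lengths are at
most $2j/m$. The hook of $(a,b)$ is also no longer than that of $(i,i)$, where
$i=\min(a,b)$. The latter has length at most $j/i$, because the diagonal hooks
are disjoint and decrease in length. Together these bounds show that the hook
length of $(a,b)$ is at most $2j/\max(i,m)=(2j/m)\sqrt{x_i}$. The hook length
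formula gives
\begin{equation}
\label{eq:dim}
\frac{d_\kappa}{j!}\ge\Big(\frac m{2j}\Big)^jW^{-1/2}.
\end{equation}

Next we turn this into a bound on $a_\lambda$. Put $s:=j/L$. Let $\Phi$ be the
class function that is a product over cycles, with factor $2m+s$ for a fixed
point, $2m$ for a longer odd cycle, and $0$ for an even cycle. Its coefficients
in the basis of characters are Schur coefficients of
$e^{s\mathsf p_1}\mathsf H(1)^m\mathsf E(1)^m$. By (F3) they are all
nonnegative, and the coefficient of $\chi_\lambda$ is at least $s^jd_\kappa/j!$.
Moreover, $0\le\Phi\le\theta^{\cyc}t^{\fix}$ with $\theta=2m$ and
$t=1+s/\theta$. For $|h|\le1$, equations~\eqref{eq:parseval}
and~\eqref{eq:diffuse} therefore give
\[
\frac{s^jd_\kappa}{j!}\,\big\|(\widehat{h\mu})_\lambda\big\|_F^2
\le\EE\big[h(\sigma)h(\pi)\Phi(\sigma\pi^{-1})\big]\le(ed)^{2mL}e^j .
\]
Combining this with~\eqref{eq:dim} and $m\ge2eL$, we obtain
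\[
a_\lambda^2\le(ed)^{2mL}\Big(\frac{2eL}m\Big)^jW^{1/2}\le(Gw_\lambda)^{1/2}.
\tag*{\qedsymbol}
\]

\subsection{Proof of Corollary~\ref{cor:norms}}

Let $z:=\|\widehat{h\mu}\|$ be attained in block $\lambda$. If $z>n^{-1/2}$,
then $w_\lambda\ge1/(n^2G)$ by Theorem~\ref{thm:fourier}(b). Hence
$|\widehat{h\mu}|_q^q\ge z^q/(n^2G)$, which proves the first claim. The second
follows from $|\widehat{h\mu}|_2^2=\EE[h(\sigma)h(\pi)\chi(\sigma\pi^{-1})]$ and
Theorem~\ref{thm:fourier}(a). For the third, write
$\chi^2=\sum_\lambda w'_\lambda\chi_\lambda$. Products of characters are
characters, so $w'_\lambda\ge0$. Since $\|\widehat\mu\|\le1$, the expectation in
question equals
\[
\sum_\lambda w'_\lambda\tr\big(\widehat\mu_\lambda\widehat\mu_\lambda^\top\big)^{q/2}
\le\sum_\lambda w'_\lambda\|\widehat\mu_\lambda\|_F^2
=\EE\,\chi(\sigma\pi^{-1})^2\le G^2 .
\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{thm:regression}}

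Let $\mu$ be the law of the covariate, and let $\Past_t$ be the history of the
first $t$ rounds. Define
$h_t(\sigma):=\EE[\xi_t\mid\Past_{t-1},\,\sigma_t=\sigma]$, so that $|h_t|\le1$.
After round $t$ we have $\phi_b=\zeta_t+\omega_{b,t}$, where
\[
\zeta_t:=\sum_{i\le t}h_i\mu,\qquad
\omega_{b,t}:=\sum_{i\le t}e_{b,i},\qquad
e_{b,i}:=q\xi_i\mathbf 1_{\{b_i=b\}}\delta_{\sigma_i}-h_i\mu .
\]
The drift $\zeta_t$ is common to all $b$, and $\EE[e_{b,i}\mid\Past_{i-1}]=0$.
Put $D:=\widehat\zeta_n$ and $M_b:=\widehat\omega_{b,n}$. Since $\zeta_n=nh\mu$
for some $|h|\le1$, Corollary~\ref{cor:norms} gives the first two of the
deterministic bounds
\begin{equation}
\label{eq:D}
\|D\|\le\sqrt n+\Lambda|D|_q,\qquad|D|_2^2\le n^2G,\qquad
\max\{\|D\|,\|M_b\|\}\le2qn .
\end{equation}
Let $T$ be the final value of $\Gamma(\phi_1,\dots,\phi_q)$. The main task is to
bound $\EE T$ from below in terms of $|D|_q^q$. The difficulties are that $D$
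depends on the noise and that the matrices have superexponential size. We first
record an elementary inequality, and then address these two points in turn.

\begin{lemma}
\label{lem:scalar}
For every block-diagonal $X$, every $y\ge0$ and every $a\in(0,1]$,
\[
\sum_{s=1}^{q-2}\binom qsy^s|X|_{q-s}^{q-s}
\le2a\Big(|X|_q^q+|X|_2^2\,(qy/a)^{q-2}\Big).
\]
\end{lemma}

\begin{proof}
For $z\ge0$ and $s\le q-2$ we have
$y^sz^{q-s}\le(a/q)^sz^2\max(z,qy/a)^{q-2}$. Also
$\sum_{s\ge1}\binom qs(a/q)^s\le e^a-1\le2a$. Sum over the singular values $z$
of $X$, with their weights.
\end{proof}

For a random matrix $X$ and $u\ge2$, write
$\tn X_u:=(\EE\tr(X^\top X)^{u/2})^{1/u}$, with the ordinary trace. Scalars
count as $1\times1$ matrices.

\begin{lemma}
\label{lem:chaos}
Let $u\ge2$ and $R_u:=4q^2\sqrt{un}$. Let $A\subseteq\{1,\dots,q\}$, and let $F$
be a deterministic matrix-valued function on $\Sd^A$. For all $t\le n$,
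\[
\tn{\textstyle\int F\,d\bigotimes_{b\in A}\omega_{b,t}}_u
\le R_u^{|A|}\,\tn{F(\boldsymbol\pi)}_u,
\qquad\text{where }\boldsymbol\pi\sim\mu^{\otimes A}.
\]
\end{lemma}

\begin{proof}
We use induction on $j:=|A|$, the case $j=0$ being trivial. Normalize
$\tn{F(\boldsymbol\pi)}_u=1$. Telescoping in time, the integral equals
$\sum_{\emptyset\ne B\subseteq A}\sum_{i\le t}X_{B,i}$, where
\[
X_{B,i}:=\int F_{B,i}\,d\bigotimes_{b\in B}e_{b,i},\qquad
F_{B,i}(\pi_B):=\int F(\pi_B,\cdot)\,d\bigotimes_{b\in A\setminus B}\omega_{b,i-1}.
\]
The function $F_{B,i}$ is $\Past_{i-1}$-measurable. Apply the induction
hypothesis for each fixed $\pi_B$ and then integrate. For an independent
$\boldsymbol\pi_B\sim\mu^{\otimes B}$ this gives
$\tn{F_{B,i}(\boldsymbol\pi_B)}_u\le R_u^{j-|B|}$.

Only one index is drawn in round $i$. Hence $\bigotimes_{b\in B}e_{b,i}$ is the
sum of $(-h_i\mu)^{\otimes B}$ and, if $b_i\in B$, the same product with
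$q\xi_i\delta_{\sigma_i}$ in position $b_i$. Now $|h_i|,|\xi_i|\le1$, and
$\sigma_i\sim\mu$ is independent of $(\Past_{i-1},b_i)$. The triangle inequality
and Jensen's inequality therefore give $\tn{X_{B,i}}_u\le2qR_u^{j-|B|}$.

When $|B|=1$, the $X_{B,i}$ are martingale differences and we sum them by (F6).
When $|B|\ge2$, we sum them by the triangle inequality. The total is at most
\[
q\sqrt{un}\cdot2qR_u^{j-1}+2qn\sum_{l\ge2}\frac{q^l}{l!}R_u^{j-l}
\le R_u^j\Big(\frac12+\frac{2q^3n}{R_u^2}\Big)\le R_u^j .\qedhere
\]
\end{proof}

The next lemma confines all possible drifts to one small subspace. The subspace
is used only in the analysis.

\begin{lemma}
\label{lem:projection}
For every $\varepsilon>0$ there is a block-diagonal orthogonal projection $\Pi$,
of rank at most $2G^4\varepsilon^{-12}$, such that
$\|\widehat{h\mu}-\Pi\widehat{h\mu}\Pi\|\le2\varepsilon$ for all $|h|\le1$.
\end{lemma}

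\begin{proof}
In block $\lambda$, take a maximal orthonormal family $v_1,\dots,v_{N_\lambda}$
such that each $v_i$ has a unit vector $u_i$ with
$\EE|v_i^\top\rho_\lambda(\sigma)u_i|>\varepsilon$. Consider the operator
$X\mapsto\EE[\langle X,\rho_\lambda(\sigma)\rangle\rho_\lambda(\sigma)]$ on
matrices. Its squared Frobenius norm is $\EE\chi_\lambda(\sigma\pi^{-1})^2$, and
its diagonal entries at the orthonormal matrices $v_iu_i^\top$ exceed
$\varepsilon^2$. Thus
$N_\lambda\varepsilon^4\le\EE\chi_\lambda(\sigma\pi^{-1})^2$. If $N_\lambda\ge1$,
then $w_\lambda\ge\varepsilon^4/G$ by Theorem~\ref{thm:fourier}(b). It follows
that
\[
\frac{\varepsilon^{12}}{G^2}\sum_\lambda N_\lambda
\le\sum_\lambda w_\lambda^2\,\EE\chi_\lambda(\sigma\pi^{-1})^2
\le\EE\chi(\sigma\pi^{-1})^2\le G^2 .
\]
In the middle step the cross terms are nonnegative by~\eqref{eq:parseval}, since
each product $\chi_\lambda\chi_\kappa$ is a character.

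Repeat the construction with the roles of $u$ and $v$ exchanged, and let $\Pi$
project onto the span of both families. By maximality, both
$(I-\Pi)\widehat{h\mu}$ and $\widehat{h\mu}(I-\Pi)$ have norm at most
$\varepsilon$.
\end{proof}

\begin{lemma}
\label{lem:potential}
We have $\EE T\ge\frac12\big(\EE|D|_q^q-r^q\big)$.
\end{lemma}

\begin{proof}
Substitute $\widehat\phi_b=D+M_b$ in~\eqref{eq:gamma} and expand into $2^q$
terms. The term without noise is $|D|_q^q$. We group the others by their number
$j$ of factors $D$.

\smallskip\noindent\emph{Terms with $j\le2$.} Bound $|\zeta_n|$ by $n\mu$ in the
$j$ drift positions and fix the permutations in those positions. Apply
Lemma~\ref{lem:chaos}, with $u=2$, to the scalar function
$\chi(\pi_1\pi_2^{-1}\cdots\pi_q^{-1})$ of the other permutations. By
Corollary~\ref{cor:norms}, the term has expected absolute value at most
$n^jR^{q-j}G$. These terms contribute at most $GR^q(1+qn/R+(qn/R)^2)$ in all.

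\smallskip\noindent\emph{Terms with $3\le j<q$.} Take $\Pi$ from
Lemma~\ref{lem:projection} with $1/\varepsilon:=qG(4qn)^q$. Its rank is at most
$2G^{16}q^{12}(4qn)^{12q}\le e^p$. Replace the factors $D$ by $D_0:=\Pi D\Pi$,
one at a time. To bound the error of one replacement, apply (F5) with the norm
$|\cdot|_2$ on two other drift factors and the operator norm on the rest.
By~\eqref{eq:D} the error is at most
\[
2\varepsilon n\cdot n^2G\cdot(2qn)^{q-3}\le\varepsilon G(2qn)^q .
\]
There are at most $q2^q$ replacements, so the total error is at most $1$.

For a nonempty proper cyclic interval $I$ of $\{1,\dots,q\}$, let $N_I$ be the
ordered product of the $M_b$ over $b\in I$, transposed for even $b$. Define
\[
U:=\max_I\|N_I\Pi\|^{1/|I|}.
\]
The matrix $N_I\Pi$ is the integral against $\bigotimes_{b\in I}\omega_{b,n}$ of
an orthogonal matrix times $\Pi$. Lemma~\ref{lem:chaos} with $u=p$ gives
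$\tn{N_I\Pi}_p\le R_p^{|I|}(\operatorname{rank}\Pi)^{1/p}\le eR_p^{|I|}$. There
are at most $q^2\le2^q$ intervals, and $q\le p$. Hence $\EE U^q\le(2eR_p)^q$,
and so $\EE(4qU)^{q-2}\le R^{q-2}$.

After the replacements, each maximal cyclic run of noise factors is followed by
$D_0$ or $D_0^\top$, so we may insert $\Pi$ after it. By (F5), a term with
$s=q-j$ noise factors then has absolute value at most $U^s|D|_{q-s}^{q-s}$.
Lemma~\ref{lem:scalar} with $a=1/4$ bounds the sum of these terms by
$\frac12|D|_q^q+\frac12n^2G(4qU)^{q-2}$.

\smallskip Collecting the bounds and using $R\ge100q\sqrt n$, we conclude that
\[
\tfrac12\EE|D|_q^q-\EE T
\le1+\tfrac12n^2GR^{q-2}+GR^q\Big(1+\frac{qn}R+\frac{q^2n^2}{R^2}\Big)
\le2nGR^q=\tfrac12r^q .\qedhere
\]
\end{proof}

We can now prove the theorem. In round $t$ only one argument of the multilinear
form $\Gamma$ changes. Averaged over $b_t$, the change in
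$\Gamma(\phi_1,\dots,\phi_q)$ is exactly $\xi_tg_t(\sigma_t)/\eta$. Therefore
$\EE\sum_t\xi_tg_t(\sigma_t)=\eta\,\EE T$.

Fix $f$ and put $B:=\|f\|_*$. By Proposition~\ref{prop:dual},
\[
\EE\sum_t\xi_tf(\sigma_t)=\EE\int f\,d\zeta_n\le B\,\EE\|D\| .
\]
The predictor $g_t$ is independent of $(\sigma_t,Y_t)$. Convexity of the loss,
followed by~\eqref{eq:D} and Lemma~\ref{lem:potential}, gives
\begin{align*}
n\big(\EE\Risk(\bar g)-\Risk(f)\big)
&\le\EE\sum_t\xi_t\big(f(\sigma_t)-g_t(\sigma_t)\big)\\
&\le B\sqrt n+r+\EE\Big[B\Lambda|D|_q-r^{1-q}|D|_q^q\Big]\\
&\le B\sqrt n+r+r(B\Lambda)^{q/(q-1)}.
\end{align*}
The last step holds because the bracket is negative when
$|D|_q>r(B\Lambda)^{1/(q-1)}$.

Suppose that $B\le\sqrt n$. Then $B\le\Lambda^{q-2}$, and so
$(B\Lambda)^{q/(q-1)}\le B\Lambda^2$. Since $\sqrt n\le r\le\sqrt2\Lambda R$, we
obtain
\[
\EE\Risk(\bar g)-\Risk(f)\le\frac{3(1+B)\Lambda^3R}{n}
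=300(1+B)\,q^3\Lambda^3\sqrt{p/n}.
\]
This is the claimed bound, because $p\le30q^2\log(nG)$ and $B\le\|f\|_k$ for all
$k\in\Kcal$. If $B>\sqrt n$, apply the bound to the zero function and use
$\Risk(0)\le1\le\Risk(f)+B/\sqrt n$. The second statement of the theorem follows
from $G=(ed)^{O(L^3)}$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

If $P=Q$, then $T$ and its recomputed values are exchangeable. The probability
of rejection is thus at most $1/(1+\lceil1/\epsilon\rceil)\le\epsilon$.

For the power, put $\mu:=(P+Q)/2$ and write $(P-Q)/2=h\mu$ with $|h|\le1$. Let
$\Delta:=\widehat{h\mu}$, $y:=n_0^{-1/2}$, $a:=\epsilon/20$ and
$Z:=G(qy/a)^{q-2}$. Since $n^{-1/2}\le y\le\sqrt{2q/n}$, we have
\[
Z^{1/q}\le\frac{\Lambda qy}{a}\le\frac{29\,q^{3/2}\Lambda}{\epsilon\sqrt n}.
\]
By Proposition~\ref{prop:dual} and the assumed separation,
$\|\Delta\|\ge n^{-1/2}+\Lambda Z^{1/q}$. Corollary~\ref{cor:norms} then gives
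$S:=|\Delta|_q^q\ge Z$.

Write $\phi_b=h\mu+\omega_b$ and expand $T=S+\sum_{B\ne\emptyset}T_B$, where
$T_B$ has $\omega_b$ in the positions $b\in B$ and $h\mu$ elsewhere. The term
$T_B$ is an average of $n_0^{|B|}$ uncorrelated variables. Each is obtained from
a copy of $\Gamma_B$ by centering in every pair of observations, where
$\Gamma_B$ is the value of $\Gamma$ with independent copies of
$(\delta_\alpha-\delta_\beta)/2$ in the positions of $B$ and $h\mu$ elsewhere.
Centering is an orthogonal projection, so $\EE T_B^2\le y^{2|B|}\EE\Gamma_B^2$.

If $s:=|B|\le q-2$, then $|\Gamma_B|\le|\Delta|_{q-s}^{q-s}$ by (F5). For the
remaining $q+1$ sets $B$, Jensen's inequality and Corollary~\ref{cor:norms} give
$\EE\Gamma_B^2\le G^2$. By Lemma~\ref{lem:scalar},
\[
\EE|T-S|\le2a(S+Z)+(q+1)Gy^{q-1}\le2a(S+Z)+aZ\le5aS .
\]
Hence $T>S/2$ with probability at least $1-10a=1-\epsilon/2$.

In a recomputed statistic $T'$, every summand of every $\phi_b$ has mean zero.
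The same argument gives $\EE T'^2\le G^2y^{2q}$, and so
\[
\mathbb P(T'\ge S/2)\le4G^2y^{2q}/Z^2\le4(a/q)^{2q-4}\le a^2 .
\]
A union bound over at most $2/\epsilon$ recomputations completes the proof. \qed

\section{Background in representation theory and matrix analysis}
\label{app:background}

\subsubsection*{Symmetric functions}

Let $\mathsf p_j,\mathsf h_j,\mathsf e_j$ and $\mathsf s_\lambda$ be the power
sum, complete, elementary and Schur functions. The following facts are in
Chapter~I of \citet{macdonald}.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item For any numbers $c_1,c_2,\dots$, the coefficient of $\chi_\lambda$ in the
class function $\prod_{\text{cycles }C}c_{|C|}$ equals the coefficient of
$\mathsf s_\lambda$ in $\exp(\sum_jc_j\mathsf p_j/j)$.
\item We have
$\mathsf H(x):=\sum_j\mathsf h_jx^j=\exp(\sum_jx^j\mathsf p_j/j)$ and
$\mathsf E(x):=\sum_j\mathsf e_jx^j=\exp(\sum_j(-1)^{j-1}x^j\mathsf p_j/j)$.
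\item (Pieri's rules.) The product $\mathsf s_\kappa\mathsf h_j$ is the sum of
the $\mathsf s_\lambda$ for which $\lambda/\kappa$ is a horizontal strip of $j$
boxes, meaning that it has at most one box in each column. The same holds for
$\mathsf e_j$ and vertical strips. Moreover,
$\mathsf p_1^j=\sum_{\kappa\vdash j}d_\kappa\mathsf s_\kappa$, and $j!/d_\kappa$
is the product of the hook lengths of $\kappa$.
\end{enumerate}

\subsubsection*{Gaussian and matrix inequalities}

\begin{enumerate}[label=(F\arabic*),leftmargin=*,start=4]
\item (Wick's formula.) Let $A$ be a real positive semidefinite $d\times d$
matrix. Let $Z_1,\dots,Z_d$ be the rows of a $d\times\theta$ matrix whose columns
are independent circular complex Gaussian vectors with covariance $A$. For every
set $J$ of indices,
\[
\EE\prod_{i\in J}\|Z_i\|_2^2
=\sum_{\tau\in\operatorname{Sym}(J)}\theta^{\cyc(\tau)}\prod_{i\in J}A_{i\tau(i)} .
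\]
\item (H\"older's inequality.) If $\sum_i1/j_i=1$, then
$|\Tr(X_1\cdots X_l)|\le\prod_i|X_i|_{j_i}$, where $|\cdot|_\infty$ is the
operator norm.
\item If $u\ge2$ and $X_1,\dots,X_n$ are matrix-valued martingale differences,
then $\tn{\sum_iX_i}_u^2\le(u-1)\sum_i\tn{X_i}_u^2$ \citep{ricard}; see also
\citet{huang}.
\end{enumerate}

\section{Miscellaneous proofs}
\label{app:misc}

\subsection{Proof of Proposition~\ref{prop:dual}}

Let $k\in\Kcal$. By right-invariance, $(U(\sigma)f)(\pi):=f(\pi\sigma)$ defines
an orthogonal representation on the Hilbert space of $k$. We have
$f(\sigma)=\langle k(\mathrm{id},\cdot),U(\sigma)f\rangle$. Decomposing $U$ into
irreducible representations gives
$\sum_\sigma\phi(\sigma)f(\sigma)\le\|f\|_k\|\widehat\phi\|$.

Conversely, let $u,v$ be unit vectors. The kernel
$v^\top\rho_\lambda(\sigma\pi^{-1})v$ belongs to $\Kcal$ and has feature map
$\rho_\lambda(\sigma)^\top v$. So $v^\top\rho_\lambda(\cdot)u$ has norm at most
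one. Take $u$ and $v$ to be top singular vectors of the block of $\widehat\phi$
with the largest norm. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

For independent uniform $\sigma,\pi$, put
$Q_k(\psi):=\EE[\psi(\sigma)\psi(\pi)k(\sigma,\pi)]$. The reproducing property
gives
\begin{equation}
\label{eq:witness}
\EE[\psi g]\le\|g\|_k\,Q_k(\psi)^{1/2}.
\end{equation}

\paragraph{Part (a).} Let $z_i=1$ for $i\le d/2$ and $z_i=-1$ otherwise, so that
$f(\sigma)=z_{\sigma^{-1}(1)}$. The kernel
$\mathbf 1\{\sigma^{-1}(1)=\pi^{-1}(1)\}$ gives $f$ the norm $\sqrt d$.

\citet{nisan} show that a polynomial within $1/3$ of $\mathbf 1\{x=1\}$ on
$\{1,\dots,d\}$ has degree $\Omega(\sqrt d)$. By linear programming duality
there are an integer $l$ of order $\sqrt d$ and a vector $v\in\RR^d$, orthogonal
to all polynomials of degree at most $2l$, with $\|v\|_1=1$ and $v_1\ge1/3$. Put
$\psi(\sigma):=\sum_iz_iv_{\sigma(i)}$. Then $|\psi|\le1$ and
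$\EE[\psi f]=v_1d/(d-1)\ge1/3$. Hence $\EE[\psi g]\ge1/12$.

For $j\le l$, the function $k_\tau(\cdot,\pi)^j$ is a sum of functions of the
relative order of at most $2l$ items. The conditional mean of such a function
given $\sigma(i)=x$ is a polynomial in $x$ of degree at most $2l$. Indeed, the
probability that exactly a prescribed subset of those items precedes item $i$ is
such a polynomial, and the order on each side of $i$ is then uniform. Therefore
$Q_{k_\tau^j}(\psi)=0$ for $j\le l$, and so
$Q_k(\psi)\le\EE|k_\tau(\sigma,\pi)|^l$.

The variable $n_d(\sigma,\pi)$ is a sum of independent uniform variables on
$\{0,\dots,i-1\}$, for $i\le d$. Hoeffding's inequality thus gives
$\EE|k_\tau|^l\le(Cl/d)^{l/2}$. By~\eqref{eq:witness},
$\|g\|_k\ge(d/(Cl))^{l/4}/12\ge d^{c\sqrt d}$.

\paragraph{Part (b).} Let $N:=d-1$ and
$f:=\sqrt N\,v^\top\rho_{(d-1,1)}(\cdot)u$, where $u,v\in\RR^N$ have independent
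uniform entries $\pm N^{-1/2}$. The $N^2$ entries of $\sqrt N\rho_{(d-1,1)}$ are
orthonormal functions, so $\EE f^2=1$. The proof of Proposition~\ref{prop:dual}
shows that $\|f\|_*\le\sqrt N$.

Diagonalizing a kernel bounded by one gives $Q_k(f)=\sum_it_i(v^\top A_iu)^2$,
with $t_i\ge0$, $\sum_it_i\le1$ and $\|A_i\|_F\le1$. For $s\ge1$,
hypercontractivity \citep{bonami} bounds the $L^{2s}$ norm of a quadratic
polynomial in random signs by $2s-1$ times its $L^2$ norm. Hence $Q_k(f)$ has
$L^s$ norm at most $4s^2/N^2$. Take $s=1+\log M$. Then some choice of $u,v$
satisfies $Q_k(f)\le4es^2/N^2$ for all $M$ kernels, and by linearity for their
convex combinations. Since $\EE[fg]\ge1/2$, the claim follows
from~\eqref{eq:witness}.

\paragraph{Part (c).} Let the covariate be uniform on the subgroup
$H\cong\mathbb Z_2^{\lfloor d/2\rfloor}$ generated by the transpositions
$(2i-1,2i)$. Let $f$ be a uniformly random character of $H$, extended by zero.
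The kernel $f(\sigma\pi^{-1})$ is block diagonal over the cosets of $H$, with
positive semidefinite blocks of rank one. It lies in $\Kcal$ and gives $f$ norm
one. With probability at least $1/2$, a new covariate lies outside the subgroup
generated by the $n$ observed ones. Its label is then a fair sign given the
data, so every prediction has expected absolute error at least one. Averaging
over $f$ proves the claim. \qed

\end{document}
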